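# Probabilistic Variational Bounds in Time Subexponential in the Variational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling from the trees of a tree reweighted bound $U\ge Z$ gives confidence intervals for the partition function $Z$. The known guarantee requires time proportional to $e^{\Delta}$, where $\Delta=\log(U/Z)$ is the variational gap. We show that the same trees support much faster certificates. For pairwise models of size $s$ on planar graphs, or on graphs excluding any fixed minor, we certify a constant relative error in time $s^{O(1)}\exp(O(\sqrt{\Delta\log s}))$. No assumption is made on the degrees or on the signs and strengths of the interactions, and $\Delta$ need not be known. The exponent $1/2$ on $\Delta$ is optimal under the randomized Satisfiability Hypothesis. On arbitrary graphs we reduce the time to $s^{O(1)}e^{0.791\Delta}$.

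## 1 Introduction

Many inference and learning problems in graphical models reduce to computing a partition function $Z$. Exact computation is usually out of reach, so one wants an approximation that comes with evidence of its own accuracy. Convex variational methods, such as tree reweighted (TRW) belief propagation [31], give a guaranteed bound $U\ge Z$ but do not say how loose it is. Importance sampling is unbiased, but a poor proposal can make it appear to have converged when it has not.

Liu, Fisher and Ihler [19] joined the two approaches. Their main result (Proposition 3.1 and Corollary 3.2) is that the mixture of the TRW trees has importance weights at most $U$. The mean of $n$ weights therefore has variance at most $ZU/n$ and admits an empirical Bernstein interval. The cost is governed by
$$R=U/Z,\qquad \Delta=\log R .$$
Their upper confidence bound is never below $U/n$, so the method needs on the order of $e^\Delta$ samples to certify even a constant relative error.

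We construct unbiased estimators, also with bounded weights, that improve this dependence for every pairwise model. The table gives the time to certify relative error $\varepsilon$ with probability $1-\delta$. Here $s$ bounds the numbers of variables, states and trees, $\omega$ is the matrix multiplication exponent, and $\eta>0$ is any constant. A factor $s^{O(1)}\varepsilon^{-2}\log(2/\delta)$ is omitted.

| Graph | Liu et al. [19] | This paper |
|---|---|---|
| planar, or excluding a fixed minor | $e^{\Delta}$ | $e^{O(\sqrt{\Delta\log s})}$ |
| arbitrary | $e^{\Delta}$ | $e^{(\omega/3+\eta)\Delta}$ |

The first row is our main result. For example, take a square grid of $p$ binary variables with gap $\sqrt p$. Both the method of [19] and variable elimination take time $\exp(\Theta(\sqrt p))$, while ours takes $\exp(O(p^{1/4}\sqrt{\log p}))$.

The idea is to sample a separator and recurse on what remains. The separator may contain many variables, but it consists of a few pieces of a tree and carries only about the square root of the gap. The right separator depends on the configuration, so we combine all candidates in one weight.

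**Related Work.** Lou, Dechter and Ihler [20, 21] strengthen [19] by tightening the deterministic bound during sampling, through search or further optimization. Their guarantees still scale linearly with the ratio of the resulting bound to $Z$. Chatterjee and Diaconis [6] determine the sample size of ordinary importance sampling. Block and Shetty [4] give tight bounds for estimators that see only independent proposals and their weights. We avoid these lower bounds by using the factorization of the model. Clinch et al. [8] count in time proportional to the square root of an upper bound, for unweighted problems with an efficient feasibility test. Goldberg, Jerrum and McQuillan [14] approximate $\log Z$ to small relative error for certain planar two-state models, which does not give relative accuracy for $Z$.

Recursing over separators with short descriptions is an idea from parameterized algorithms, notably Marx and Pilipczuk [22]; see [23] for recent work on excluded minors. There the parameter is the size of a solution. In our setting the gap may be spread over all variables, and the proposal may correlate distant ones.

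Our rules for composing samplers are known. They come from nested and conditional Monte Carlo [3, 18, 25], the balance heuristic and defensive mixtures [30, 16], and recursive conditioning and AND/OR sampling [9, 13]. The result for arbitrary graphs combines product-form estimators [1, 17] with the three-way splitting of [26, 32]. Sampling and matrix multiplication have also been combined to count cliques [5]. Both of our variance analyses adapt the chain-rule proof of Shearer's inequality [7].

**Outline.** Section 2 gives background. Section 3 proves the main theorem and derives confidence bounds. Section 4 treats arbitrary graphs, Section 5 gives conditional lower bounds, and Section 6 concludes.

## 2 Background

### 2.1 Pairwise Models and Tree Reweighted Bounds

Let $G=(V,E)$ be a connected graph on $p$ vertices. Each variable $x_v$ takes values in a set $\mathcal X_v$ of size at most $d$. For real potentials $\theta$, put
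$$f(x)=\exp\Big(\sum_{v}\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)\Big),\qquad Z=\sum_x f(x),\qquad \pi=f/Z.$$

A TRW decomposition writes $f=\prod_{T\in\mathcal T}f_T^{\rho_T}$. Here $\mathcal T$ is a set of spanning trees, $\rho$ is a probability vector, and $f_T$ is a pairwise model on $T$. Let $Z_T$ be its partition function, $q^T=f_T/Z_T$, and $U=\prod_T Z_T^{\rho_T}$. The AM-GM inequality gives the observation of [19]:
$$f(x)\le U\sum_T\rho_T\,q^T(x).\tag{1}$$
In particular, every $x$ has a tree with $\pi(x)\le R\,q^T(x)$. The decomposition is part of the input and need not be optimized.

Set $s=\max\{p+1,d,|\mathcal T|,3\}$. Running times count exact arithmetic operations and draws from explicitly listed finite distributions.

### 2.2 Weighted Samplers

Let $\varphi$ be a positive function on a finite set, with sum $Z_\varphi$ and normalization $\pi_\varphi$. A *sampler* for $\varphi$ has two routines. The *forward* routine returns a point and a weight $(X,W)$. The *backward* routine takes a point $x$ and returns a weight $W^x$. Weights take finitely many positive values, and we require
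$$\mathbb E\big[W\,\xi(W)\,\mathbf 1\{X=x\}\big]=\varphi(x)\,\mathbb E\,\xi(W^x)\tag{2}$$
for every $x$ and every function $\xi$. Equivalently,
$$\Pr(X=x,W=w)=\varphi(x)\Pr(W^x=w)/w .$$

The *load* at $x$ is $m(x)=\mathbb E W^x/Z_\varphi$. Taking $\xi(w)=1$ and $\xi(w)=w$ in (2) gives
$$\mathbb EW=Z_\varphi,\qquad \mathbb EW^2=Z_\varphi^2\,\mathbb E_{\pi_\varphi}m.\tag{3}$$
Plain importance sampling from $g$ is a sampler with $W^x=\varphi(x)/g(x)$ and load $\pi_\varphi/g$.

**Lemma 2.1.** *The following constructions give samplers. All calls use independent randomness.*

*i) Averaging. Make $N$ forward calls $(X_i,W_i)$ to a sampler of load $m$. Return the mean weight, and $X=X_i$ with probability proportional to $W_i$. The backward routine averages one backward weight and $N-1$ forward weights. The load is at most $1+m/N$.*

*ii) Mixing. Given samplers for $\varphi$ with loads $m_j$, choose one with probability $\alpha_j>0$ and run it forward to get $X$. Run all the others backward at $X$, and return $W=(\sum_j\alpha_j/W_j)^{-1}$. The backward routine runs all of them backward and uses the same formula. The load is at most $\min_j m_j/\alpha_j$.*

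*iii) Splitting. Suppose the variables are partitioned into $S$ and blocks $K$, with $\varphi(x)=\varphi_0(x_S)\prod_K\varphi_K(x_K;x_S)$. Draw $x_S$ from a positive distribution $g$, and run a sampler for each $\varphi_K(\cdot\,;x_S)$. Return the combined point and $W=\frac{\varphi_0(x_S)}{g(x_S)}\prod_KW_K$. The backward routine uses backward weights in this formula. The load is*
$$\frac{\pi_\varphi(x_S)}{g(x_S)}\prod_K m_K(x_K;x_S).$$

*Proof.* i) The left side of (2) is $\frac1N\sum_i\mathbb E[W_i\,\xi(W)\mathbf 1\{X_i=x\}]$. Apply (2) to call $i$, conditionally on the other calls. The load bound follows because forward weights have mean $Z_\varphi$.

ii) The probability of obtaining $x$ and the weights $(w_j)$ is
$$\varphi(x)\Big(\sum_j\frac{\alpha_j}{w_j}\Big)\prod_j\Pr(W_j^x=w_j),$$
which gives (2). Also $W\le W_j/\alpha_j$ for every $j$.

iii) Condition on $x_S$ and apply (2) in each block. For the load, use independence and $Z_\varphi\,\pi_\varphi(x_S)=\varphi_0(x_S)\prod_KZ_{\varphi_K(\cdot;x_S)}$. ∎

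Given $M$ samplers for $f$, their *defensive mixture* gives each one probability $1/(2M)$. The remaining probability $1/2$ goes to plain sampling from $\sum_T\rho_Tq^T$. By (1), its forward and backward weights are at most $2U$, so its load satisfies
$$m(x)\le\min\Big\{2R,\ 2M\min_j m_j(x)\Big\}.\tag{4}$$

### 2.3 Graphs with an Excluded Minor

Two vertex sets *touch* if they intersect or an edge joins them. A *bramble* is a family of nonempty connected sets that pairwise touch. In a tree decomposition, the *torso* of a bag $B$ is the graph induced on $B$, with its intersection with each adjacent bag made into a clique. An *apex graph* is one that becomes planar after deleting a vertex. We use three published facts.

**(F1)** For any bramble and any tree decomposition of a graph, some bag meets every member of the bramble [28].

**(F2)** For every graph $H$ there are an integer $h\ge1$ and an apex graph $H'$ with the following property. Every $H$-minor-free graph has a tree decomposition in which each torso becomes $H'$-minor-free after deleting at most $h$ vertices [15, Theorems 4.2 and 3.6 in the arXiv version].

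**(F3)** For a fixed apex graph $H'$, an $H'$-minor-free graph with a dominating set of size $j$ has treewidth $O(\sqrt j)$ [10, 11].

Our algorithm uses only the constants in these facts. It never computes the decompositions.

## 3 Recursive Tree Reweighted Importance Sampling

Throughout this section $G$ excludes a fixed minor $H$, and implicit constants depend only on $H$.

**Theorem 3.1.** *For every pairwise model on $G$, every TRW decomposition and every $n\ge2$, one can draw a weight $W$ with*
$$\mathbb EW=Z,\qquad 0<W\le2U,\qquad \operatorname{var}W\le Z^2+U^2/n^2$$
*in time $s^{O(1)}\exp\big(O(\sqrt{\log n\,\log s})\big)$.*

We first build a sampler from a single tree. Its load will be close to one except on a set to which that tree gives very small probability. Inequality (1) then controls the exceptional sets.

**Subproblems.** Fix $T\in\mathcal T$, root it, and order $V$ so that parents precede children. Then $q^T=\prod_vq_v$, where $q_v$ is the conditional law of $x_v$ given its parent (the marginal, at the root).

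A *subproblem* consists of a nonempty set $A\subseteq V$ and fixed values for its neighbors outside $A$. Its target is the product of all factors of $f$ that involve a vertex of $A$. Until the proof of Theorem 3.1, $\pi$ denotes this target normalized, and $q=\prod_{v\in A}q_v$. This $q$ is a distribution on $x_A$, because any parent outside $A$ has a fixed value.

**Separators.** For each $Y\subseteq A$ with $|Y|\le h$, extend $T[A\setminus Y]$ by a fixed rule to a maximal spanning forest $F_Y$ of $G[A\setminus Y]$.

A *segment* is the vertex set of a component of $F_Y-Q$, for some such $Y$ and some set $Q$ of at most two vertices. There are at most $s^{h+3}$ segments.

For an integer $r\ge h$, an *$r$-separator* is a pair $(C,S)$ obtained as follows. Choose $Y\subseteq C\subseteq A$ with $|Y|\le h$ and $|C|\le r$. Let $S$ be the union of $C$ and at most $r$ components of $F_Y-C$. There are at most $s^{3r}$ such pairs, and they can be listed in time $s^{O(r)}$.

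An edge of $T[A]$ with no end in $C$ belongs to $F_Y-C$. This gives the following property.

**(P)** Every edge of $T[A]$ has an end in $C$, or both ends in $S\setminus C$, or both ends in one component of $G[A\setminus S]$.

It follows that
$$g_{C,S}(x_S)=\prod_{v\in C}\frac1{|\mathcal X_v|}\prod_{v\in S\setminus C}q_v$$
is a distribution on $x_S$, which we can sample in the chosen order.

The first lemma finds a separator that meets a given bramble without using any segment from a given family.

**Lemma 3.2.** *There is a constant $c_1\ge h$ with the following property. Let $j\ge1$, let $\mathcal P$ be a family of segments with no $j$ pairwise disjoint members, and let $\mathcal B$ be a bramble of $G[A]$. For every $r\ge c_1\sqrt j$ there is an $r$-separator $(C,S)$ such that $S$ meets every member of $\mathcal B$, and $S\setminus C$ is a disjoint union of at most $r$ segments outside $\mathcal P$.*

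*Proof.* Apply (F2) to $G[A]$, and use (F1) to choose a bag $B$ meeting every member of $\mathcal B$. Choose $Y\subseteq B$ with $|Y|\le h$ so that the torso with $Y$ deleted, denoted $\Gamma$, is $H'$-minor-free.

Our separator will contain $Y$, so discard the members of $\mathcal B$ that meet $Y$. If none remain, take $C=S=Y$. Otherwise the remaining members lie in one component of $G[A\setminus Y]$. Let $F$ be the tree of $F_Y$ spanning that component, and root it.

*Step 1: cut $F$ into cells.* Among the members of $\mathcal P$ that are subtrees of $F$, pick one whose top vertex is deepest. Mark that vertex, set aside all members containing it, and repeat. Any member that meets the picked one contains its top vertex. So the picked members are disjoint, and fewer than $j$ vertices are marked.

Add the root to the marked vertices and close under lowest common ancestors. The resulting set $C_0$ has at most $2j$ vertices. Each component of $F-C_0$ has at most two $F$-neighbors in $C_0$, one above and at most one below. It is therefore a segment. It contains no marked vertex, so it is not in $\mathcal P$. Call these components, and the singletons of $C_0$, *cells*.

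*Step 2: contract the cells.* If $L\subseteq A\setminus Y$ is connected in $G$, then its *trace* $L\cap B$ is empty or connected in $\Gamma$. Indeed, a path that leaves $B$ returns through the same intersection of bags, and that intersection is a clique of the torso.

We may thus contract each nonempty trace of a cell in $\Gamma[B\cap V(F)]$. Call the resulting minor $\Gamma'$.

For $v\in C_0$, consider the group of cells consisting of $\{v\}$ and the components of $F-C_0$ adjacent to $v$ in $F$. If $v\in B$, the node $\{v\}$ is adjacent in $\Gamma'$ to every other node of its group. This follows from the trace property applied to $P\cup\{v\}$, for each component $P$ in the group. If $v\notin B$, any two nodes $P,P'$ of the group are adjacent, by the trace property applied to $P\cup\{v\}\cup P'$.

Every cell belongs to some group, so $\Gamma'$ has a dominating set of size at most $2j$. By (F3), it has treewidth $O(\sqrt j)$.

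*Step 3: choose the separator.* The remaining members of $\mathcal B$ have nonempty traces. The trace property, applied to each member and to each union of two, shows that their images form a bramble of $\Gamma'$. By (F1), there are $O(\sqrt j)$ cells whose union meets them all.

Let $C$ consist of $Y$, the chosen singletons of $C_0$, and the $F$-neighbors of the chosen components. Let $S$ be $C$ together with the chosen components. Each of these is a component of $F_Y-C$, and $|C|\le h+O(\sqrt j)$. ∎

For an integer $k\ge0$, put
$$j=4k+5,\qquad r=r(k)=\lceil c_1\sqrt j\,\rceil .$$
The next lemma shows that, at almost every configuration, the separator can be chosen to have a small importance ratio.

**Lemma 3.3.** *Outside a set of $q$-probability at most $2s^{-k-1}$, every $x$ has the following property. For every bramble of $G[A]$, there is an $r$-separator such that $S$ meets all its members and*
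$$\pi(x_S)/g_{C,S}(x_S)\le s^{(h+9)r}.\tag{5}$$

*Proof.* A *predictor* $\mu$ assigns to each $v\in A$ a positive conditional law $\mu_v$ for $x_v$, given the earlier variables of $A$. For $L\subseteq A$, let $\Phi_\mu(L;x)=\prod_{v\in L}\mu_v/q_v$. The product $\prod_{v\in L}\mu_v\prod_{v\in A\setminus L}q_v$ is a probability distribution, so $\mathbb E_q\Phi_\mu(L;x)=1$. For fixed $\mu$ and $L$, Markov's inequality gives
$$q\{x:\Phi_\mu(L;x)>u\}\le1/u.\tag{6}$$

To *revise* $\mu$ by $(C,S)$, replace $\mu_v$ for each $v\in S$ by $\pi(x_v\mid x_w:w\in S,\ w<v)$. This multiplies $\Phi_\mu(A;x)$ by $\pi(x_S)/\prod_{v\in S}\mu_v$.

Given $x$, start from $\mu=q$. Keep revising as long as some $r$-separator gives a multiplier greater than $s^{4r}$ at $x$. The current predictor is determined by the sequence of separators used.

Let $i=\lceil(k+1)/r\rceil$. If $i$ revisions occur, then one of at most $s^{3ri}$ fixed predictors has $\Phi_\mu(A;x)>s^{4ri}$. By (6), this has $q$-probability at most $s^{-ri}\le s^{-k-1}$.

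Otherwise the process stops at a predictor satisfying
$$\pi(x_S)\le s^{4r}\prod_{v\in S}\mu_v\qquad\text{for every $r$-separator}.\tag{7}$$
This predictor belongs to a fixed family of size at most $2s^{3r(i-1)}\le s^{3k+4}$.

Call a segment $P$ *dense* if $\Phi_\mu(P;x)>s^{h+4}$. Apply (6) to every predictor in the family and every union of $j$ disjoint segments. The probability that some predictor in the family has $j$ disjoint dense segments is at most
$$s^{3k+4}\,s^{(h+3)j}\,s^{-(h+4)j}=s^{-k-1}.$$

For any $x$ outside these two events, apply Lemma 3.2 with $\mathcal P$ the family of dense segments. Using (7), and $\mu_v\le1$ for $v\in C$, we get
$$\frac{\pi(x_S)}{g_{C,S}(x_S)}\le s^{4r}d^{\,r}\,\Phi_\mu(S\setminus C;x)\le s^{5r}s^{(h+4)r}.\qquad∎$$

**The Recursive Sampler.** Since $r(k)=O(\sqrt{k+1})$, there is a constant $k_0$ such that $8r(k)+3\le k/3$ for all $k>k_0$. We define a sampler $\mathcal S_k$ for every subproblem.

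For $k\le k_0$, average $ps^k$ plain importance samples from $q$. For $k>k_0$, put $k'=\lceil2k/3\rceil$ and apply the rules of Lemma 2.1:

1. For each $r$-separator, split using $g_{C,S}$, with $\mathcal S_{k'}$ on each component of $G[A\setminus S]$.
2. Mix these samplers uniformly.
3. Average $3p\,s^{(h+12)r}$ copies of the mixture.

**Proposition 3.4.** *For every subproblem, both routines of $\mathcal S_k$ run in time $s^{O(1+\sqrt k)}$, and its load satisfies*
$$q\{x:m(x)>1+1/p\}\le s^{-k}.$$

*Proof.* For $k>k_0$, a call to $\mathcal S_k$ makes $s^{O(\sqrt k)}$ calls to $\mathcal S_{k'}$ and does $s^{O(\sqrt k)}$ other work. Since $k'\le3k/4$, the exponents sum geometrically. This proves the time bound.

For $k\le k_0$, the load can exceed $1+1/p$ only where $\pi/q>s^k$, and Markov's inequality applies. For $k>k_0$ we use induction.

A *region* is a component $K$ of $G[A\setminus S]$ for some $r$-separator. There are at most $s^{3r+1}$ regions. A configuration $x$ fixes the values of the neighbors of $K$, and so defines a subproblem on $K$. Call $K$ *bad at $x$* if $\mathcal S_{k'}$ for that subproblem has load greater than $1+1/p$ at $x_K$. This does not depend on which separator produced $K$.

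Fix two regions $K,K'$ that do not touch, arising from separators $(C,S)$ and $(C',S')$. Put $L=K\cup K'$. Let $D$ be the set of vertices of $A\setminus L$ whose parent is in $L$. By (P), $D\subseteq C\cup C'$, so $|D|\le2r$. Dropping the factors indexed by $D$ gives
$$q(x)\le\prod_{v\in A\setminus(L\cup D)}q_v\ \prod_{v\in K}q_v\ \prod_{v\in K'}q_v .$$

Fix $x_{A\setminus L}$. This determines the first product. It also determines both subproblems, because the regions do not touch. By induction, the last two products together sum to at most $s^{-2k'}$ over the pairs $(x_K,x_{K'})$ for which both regions are bad. The first product sums over $x_{A\setminus L}$ to $\prod_{v\in D}|\mathcal X_v|\le s^{2r}$.

A union bound now shows that two non-touching bad regions exist with $q$-probability at most
$$s^{6r+2}\,s^{2r}\,s^{-4k/3}\le s^{-k-1}.$$

Exclude this event and the exceptional set of Lemma 3.3. Their total probability is at most $3s^{-k-1}\le s^{-k}$. At any remaining $x$, the bad regions form a bramble. So some separator satisfying (5) meets every bad region. The components left by this separator are regions disjoint from $S$, and hence none of them is bad.

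The corresponding split sampler has load at most
$$s^{(h+9)r}(1+1/p)^p\le3s^{(h+9)r}$$
at $x$. Mixing multiplies this by at most $s^{3r}$, and averaging then gives $m(x)\le1+1/p$. ∎

*Proof of Theorem 3.1.* Take $A=V$ and $k=\lceil2\log n/\log s\rceil$. For each tree $T$, build $\mathcal S_k$, and let $E_T$ be the set on which its load exceeds $1+1/p$. Form the defensive mixture of these $|\mathcal T|$ samplers, and call its weight $W_0$.

Assign each $x$ a tree $T(x)$ with $\pi(x)\le Rq^{T(x)}(x)$. By Proposition 3.4,
$$\pi\{x:x\in E_{T(x)}\}\le R\sum_Tq^T(E_T)\le R|\mathcal T|/n^2.$$
By (4), the load is at most $2R$ on this set and at most $4|\mathcal T|$ elsewhere. Thus (3) gives
$$\mathbb EW_0^2\le4|\mathcal T|Z^2+2|\mathcal T|U^2/n^2 .$$
Let $W$ be the mean of $4|\mathcal T|$ independent copies of $W_0$. It has the stated mean, range and variance. The time is $s^{O(1+\sqrt k)}$, as required. ∎

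**Confidence Bounds.** Let $0<\varepsilon,\delta<1$ and $u=U/n$. Form $2\lceil4\log(1/\delta)\rceil+1$ independent batches, each of $\lceil4/\varepsilon^2\rceil$ weights. Let $\hat Z$ be the median of the batch means, and set
$$\hat Z_-=\frac{\hat Z-\varepsilon u}{1+\varepsilon},\qquad \hat Z_+=\frac{\hat Z+\varepsilon u}{1-\varepsilon}.$$

**Corollary 3.5.** *i) With probability at least $1-\delta$, we have $|\hat Z-Z|\le\varepsilon(Z+u)$, and hence $\hat Z_-\le Z\le\hat Z_+$.*

*ii) There is an algorithm, not given $\Delta$, that with probability at least $1-\delta$ returns $Z$ to relative error $\varepsilon$ and stops within time*
$$s^{O(1)}\exp\big(O(\sqrt{\Delta\log s})\big)\,\varepsilon^{-2}\log(2/\delta).$$

*Proof.* i) We have $\operatorname{var}W\le(Z+u)^2$. By Chebyshev's inequality, each batch mean errs by more than $\varepsilon(Z+u)$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $\delta$.

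ii) At stage $i=1,2,\dots$, apply part i) with $n=2^i$, accuracy $1/2$ and failure probability $\delta/(2i(i+1))$. With probability at least $1-\delta/2$, every stage satisfies
$$(Z-2u)/3\le\hat Z_-\le Z\le\hat Z_+\le3Z+2u.\tag{8}$$
Stop when $\hat Z_-\ge u$. By (8), this happens with $n<10R$, and at that point $u\le Z$.

Now make a fresh run with the same $n$, accuracy $\varepsilon/2$ and failure probability $\delta/2$. If it succeeds, its error is at most $\varepsilon Z$. In total we use $O((1+\Delta)^2\varepsilon^{-2}\log(2/\delta))$ weights, all with $n<10R$. The factor $(1+\Delta)^2$ is absorbed in the stated bound. ∎

The intervals (8) hold simultaneously, so the procedure can be interrupted at any time. For fixed $\delta$ and any time budget $t$ above a fixed polynomial in $s$, these stages give an upper bound of at most
$$3Z+U\exp\big(-\Omega(\log^2t/\log s)\big).$$
The upper bound of [19] is at least $U/t$.

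## 4 Matrix Product Importance Sampling

An arbitrary graph need not have useful separators. We instead divide a tree into three parts that share the gap, sample each part separately, and sum over all combinations with one matrix product.

**Theorem 4.1.** *Fix $\eta>0$. For every pairwise model, every TRW decomposition and every $n\ge2$, one can draw a weight $W$ with*
$$\mathbb EW=Z,\qquad0<W\le2U,\qquad\operatorname{var}W\le Z^2+ZU/n$$
*in time $s^{O_\eta(1)}n^{\omega/3+\eta}$. Consequently, Corollary 3.5 holds on arbitrary graphs with time $s^{O_\eta(1)}R^{\omega/3+\eta}\varepsilon^{-2}\log(2/\delta)$.*

Since $\omega<2.372$ [2], the exponent can be taken to be $0.791$. The bound $\omega\le9/4$ announced in [27] would give $3/4+\eta$.

*Proof.* Choose an integer $t\ge1$ such that $\lambda=3-2^{1-t}$ satisfies $\omega/\lambda<\omega/3+\eta$. Put $N=\lceil n^{1/\lambda}\rceil$. Fix a tree, rooted and ordered as before, with distribution $q=\prod_vq_v$.

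*Step 1: frames.* A *peel* chooses a vertex $v$ of the remaining tree, adds it to a set $C$, and does one of two things:

- It removes the subtrees of the first few remaining children of $v$, and assigns their vertices to the current group.
- It removes the whole remaining subtree of $v$, and assigns all its vertices except $v$ to the current group.

A *frame* is obtained by making at most $t$ peels for a group $A_1$, then at most $t$ for $A_2$, and letting $A_3$ be what remains. Over all trees, the number of frames is $M\le|\mathcal T|(2p+1)^{2t}\le s^{4t+1}$.

The sets $C$ and $V_i=A_i\setminus C$ partition $V$, and $|C|\le2t$. The parent of any vertex of $V_i$ lies in $V_i\cup C$. Hence, given $x_C$, the product $g_i=\prod_{v\in V_i}q_v$ is a distribution on $x_{V_i}$.

*Step 2: the sampler of a frame.* Draw $x_C$ from the uniform law $g_0$. Then draw a list of $N$ independent samples from each $g_i$. Each of the $N^3$ triples defines a configuration with weight $f/(g_0g_1g_2g_3)$. Return the mean weight, and a triple chosen in proportion to its weight.

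The backward routine at $x$ fixes $x_C$, places $x_{V_i}$ first in list $i$, and draws the other entries as before. Identity (2) follows by symmetry among the triples.

Since $f$ is pairwise, the weight of a triple $(a,b,c)$ has the form $P_{ab}Q_{bc}L_{ac}$, where the entries are computable in polynomial time. The product $PQ$ gives the total weight and the marginal law of $(a,c)$, after which we draw $b$. Both routines therefore take time $s^{O(1)}n^{\omega/3+\eta}$.

*Step 3: its load.* For $J\subseteq\{1,2,3\}$, write $A_J$ and $V_J$ for the corresponding unions, and put $S_J=C\cup V_J$. Group the triples in a backward run by the set $J$ of lists in which they use the fixed entry. This gives
$$m(x)\le d^{2t}\sum_JN^{-|J|}\,\frac{\pi(x_{S_J})}{\prod_{v\in V_J}q_v}.$$

Let $\pi_v=\pi(x_v\mid x_w:w<v)$. Give each vertex the signed weight $a_v=\log_N(\pi_v/q_v)$, and write $a(\cdot)$ for sums of these weights.

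Put $\kappa_S(x)=\pi(x_S)/\prod_{v\in S}\pi_v$. Then $\mathbb E_\pi\kappa_S=1$, because
$$\pi\kappa_S=\prod_{v\in S}\pi(x_v\mid x_w:w\in S,\ w<v)\prod_{v\notin S}\pi_v$$
is a probability distribution. Since $V_J\subseteq A_J\subseteq S_J$ and $\pi_v,q_v\le1$, we obtain
$$m(x)\le d^{2t}\sum_J\kappa_{S_J}(x)\prod_{i\in J}N^{a(A_i)-1}.\tag{9}$$

*Step 4: a balanced frame.* Suppose $\pi(x)\le Rq(x)$, so that $a(V)\le\log_NR$. We build $A_1$ and then $A_2$. For each group, start with a budget $\tau=1$. Repeat the following while $\tau>0$, at most $t$ times.

- If the remaining tree has weight at most $\tau/2$, end the entire construction.
- Otherwise choose a deepest vertex $v$ whose remaining subtree has weight above $\tau/2$. Each of its child subtrees has weight at most $\tau/2$.
- If some initial run of child subtrees has weight above $\tau/2$, peel the shortest such run. Otherwise peel the whole subtree of $v$.
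- Subtract the removed weight from $\tau$.

Each peel removes weight greater than $\tau/2$. The weight it assigns to the group is at most $\tau$, and at most the weight removed. Hence $a(A_1),a(A_2)\le1$.

If the construction ends by the first rule, then $a(A_3)\le1/2$. Otherwise the peels for each group remove weight at least $1-2^{-t}$, so $a(A_3)-1\le\log_NR-\lambda$. In both cases, every product over $J$ in (9) is at most $1+R/n$.

*Step 5: mixing.* Take the defensive mixture of all $M$ frame samplers. By (1), every $x$ has a frame as in Step 4. Apply (4) and (9) to that frame, and bound its sum of $\kappa$ terms by the sum over all frames. Taking expectations gives
$$\mathbb E_\pi m\le2M\,d^{2t}\,(1+R/n)\cdot8M.$$
By (3), the mean of $16M^2d^{2t}$ independent weights has the stated variance.

The proof of Corollary 3.5 used only unbiasedness and $\operatorname{var}W\le(Z+u)^2$, so it applies here. Run it with $\eta/2$ in place of $\eta$ to absorb the factor $(1+\Delta)^2$. ∎

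## 5 Lower Bounds

We use the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [29]. It states that, for every $\eta>0$, satisfiability of CNF formulas of length $L$ has no bounded-error algorithm with time $2^{O(L^{1-\eta})}$. We avoid the Exponential Time Hypothesis, whose refutation was announced in 2026; see [24].

Below, an *estimator* is a randomized algorithm that receives a model and a TRW decomposition. With probability at least $2/3$, it returns $Z$ within a factor of two and within the stated time.

**Proposition 5.1.** *Let $\eta>0$. Under the randomized Satisfiability Hypothesis, even with $d=3$:*

*i) no estimator on planar graphs has time $\exp\big((1+\Delta)^{1/2-\eta}(\log s)^{O(1)}\big)$;*

*ii) no estimator on $\ell\times\ell\times2$ grids has time $\exp\big((1+\Delta)^{1-\eta}(\log s)^{O(1)}\big)$.*

*Unconditionally:*

*iii) an estimator on all graphs with time $s^{O(1)}R^\gamma$ detects $k$-cliques in $N$-vertex graphs in time $N^{\gamma k+O(1)}$.*

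*Proof.* Given constraints on the edges of a graph, set $\theta_{uv}=-\lceil\log(8d^p)\rceil$ on violating pairs, and set all other potentials to zero. Then $Z\ge1$ if the constraints are satisfiable, and $Z\le1/8$ otherwise.

Assign each edge to one tree $T$ containing it, with potential $\theta_{uv}/\rho_T$. Then $f_T\le1$, so $Z_T\le d^p$ and $U\le d^p$.

On a satisfiable instance, $\Delta\le\log U$. Run the estimator for the time allowed by our bound on $\log U$, and accept if it returns at least $1/2$. This decides satisfiability with bounded error.

i) A formula of length $L$ reduces to 3-coloring a graph with $O(L)$ vertices and edges. The crossover construction of [12] turns this into a planar instance with $p=O(L^2)$. Thus $\log U=O(L^2)$, and the assumed estimator contradicts the hypothesis.

ii) Start from the same 3-coloring instance, on $\ell=O(L)$ vertices. Impose equality along each row of the first layer, along each column of the second, and between $(i,i,1)$ and $(i,i,2)$. For each edge $ij$ of the instance, require $(i,j,1)$ and $(i,j,2)$ to differ.

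The equality edges form a forest with $\ell$ components. Assign exactly these edges to a spanning tree $T_0$ with $\rho_{T_0}=1-1/p$. Assign the remaining edges to other trees, of total weight $1/p$. Then $Z_{T_0}\le3^\ell+1$, so $U\le3(3^\ell+1)$. Now $\log U=O(L)$, and we again contradict the hypothesis.

iii) Use $k$ variables ranging over the $N$ vertices, and require every pair to be adjacent. Then $U\le N^k$. ∎

Part i) shows that the power of $\Delta$ in our main result is conditionally optimal. Part ii) shows that the excluded minor cannot be replaced by a degree bound. By part iii), an exponent below $\omega/3$ in Theorem 4.1 would improve on the clique exponent of Nešetřil and Poljak [26] for all large $k$.

## 6 Conclusion

The trees behind a TRW bound can certify the partition function in far less than $U/Z$ time. With an excluded minor, the exponent falls from $\Delta$ to $O(\sqrt{\Delta\log s})$. On every other graph it falls by a constant factor.

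These results are asymptotic. The polynomial factors are large, and we have not tested the samplers. When the gap is proportional to $p$, exact elimination remains preferable on minor-free graphs. Our proofs do not cover the weighted mini-bucket proposals of [19] with larger mini-buckets. We also leave open whether, for a fixed number of states, the factor $\log s$ can be removed from the exponent.

## References

[1] L. Aitchison. Tensor Monte Carlo: particle methods for the GPU era. In *NeurIPS*, 2019.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *SODA*, 2025.

[3] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. Royal Statistical Society B*, 72, 2010.

[4] A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.

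[5] K. Censor-Hillel, T. Even, and V. Vassilevska Williams. Output-sensitive approximate counting via a measure-bounded hyperedge oracle, or: How asymmetry helps estimate $k$-clique counts faster. arXiv:2503.21655, 2025.

[6] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

[7] F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combinatorial Theory A*, 43, 1986.

[8] K. Clinch, S. Gaspers, S. Mackenzie, and Q. Wang. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393, 2026.

[9] A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126, 2001.

[10] E. Demaine and M. Hajiaghayi. Linearity of grid minors in treewidth with applications through bidimensionality. *Combinatorica*, 28, 2008.

[11] F. Fomin, P. Golovach, and D. Thilikos. Contraction obstructions for treewidth. *J. Combinatorial Theory B*, 101, 2011.

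[12] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

[13] V. Gogate and R. Dechter. AND/OR importance sampling. In *UAI*, 2008.

[14] L. A. Goldberg, M. Jerrum, and C. McQuillan. Approximating the partition function of planar two-state spin systems. *J. Computer and System Sciences*, 81, 2015.

[15] M. Grohe. Local tree-width, excluded minors, and approximation algorithms. *Combinatorica*, 23, 2003. arXiv:math/0001128.

[16] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37, 1995.

[17] J. Kuntz, F. Crucinio, and A. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 32, 2022.

[18] A. Lew, M. Cusumano-Towner, and V. Mansinghka. Recursive Monte Carlo and variational inference with auxiliary variables. In *UAI*, 2022.

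[19] Q. Liu, J. Fisher III, and A. Ihler. Probabilistic variational bounds for graphical models. In *NIPS*, 2015.

[20] Q. Lou, R. Dechter, and A. Ihler. Dynamic importance sampling for anytime bounds of the partition function. In *NIPS*, 2017.

[21] Q. Lou, R. Dechter, and A. Ihler. Interleave variational optimization with Monte Carlo sampling: a tale of two approximate inference paradigms. In *AAAI*, 2019.

[22] D. Marx and Mi. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, 2015.

[23] D. Marx, Ma. Pilipczuk, and Mi. Pilipczuk. Pattern-sparse tree decompositions in $H$-minor-free graphs. arXiv:2603.29825, 2026.

[24] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[25] C. Naesseth, F. Lindsten, and T. Schön. Nested sequential Monte Carlo methods. In *ICML*, 2015.

[26] J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26, 1985.

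[27] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[28] P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combinatorial Theory B*, 58, 1993.

[29] R. Stearns and H. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 1990.

[30] E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In *SIGGRAPH*, 1995.

[31] M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Information Theory*, 51, 2005.

[32] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
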